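# THE SOFTMAX BOTTLENECK DISTORTS THE TOP-$m$ PROBABILITIES BY A FACTOR OF $d/(d-2m)$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A language model predicts the next token by applying softmax to a linear image of a $d$-dimensional embedding. With a well chosen output projection matrix, $d=2m$ is known to suffice for giving any $m$ tokens any probabilities, provided that these sum to nearly 1. We remove this proviso and ask how accurately the best matrix can reproduce the $m$ largest probabilities of an arbitrary distribution. For $m\ge2$ and $d>2m$, we construct a matrix that is always correct to within a factor of $d/(d-2m)$, and we prove that this factor is optimal for large vocabularies. A relative error of $\epsilon$ at every vocabulary size therefore takes exactly $\lceil 2m(1+1/\epsilon)\rceil$ dimensions. We also determine the dimension needed for zero error when the remaining tokens carry a fixed mass, as they do in nucleus sampling. The optimal factor is approached as soon as the vocabulary is a large multiple of $d$.

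## 1 Introduction

Large language models choose among $N$ tokens using embeddings of a much smaller dimension $d$. The *output projection matrix* (OPM) that converts embeddings to logits therefore reaches only a small family of distributions. This is the *softmax bottleneck* [23]. Basri and Jacobs [4] argue that it may matter little, since an OPM can still specify the probabilities of the $m$ most likely tokens for large $m$.

Their result applies when those $m$ probabilities sum to nearly 1, because their embedding drives all other probabilities toward zero. But the other tokens, which we call the *tail*, often carry real mass. In the GPT-2 measurements of [4], about a tenth of the mass lies outside the top 200 tokens. That mass affects generation even if it is never sampled. If the tail is emptied, the top probabilities are inflated, and nucleus sampling [14] with a threshold of 0.9 discards tokens that it should have kept.

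So the tail has two jobs. Each of its tokens must stay below the $m$'th token, and together they must absorb the leftover mass. We ask what the second job costs. How closely can the best OPM match the top-$m$ probabilities of *every* distribution? When can it match them exactly?

We show that the best worst-case multiplicative error, for large vocabularies, is

$$\frac{d}{d-2m}. \tag{1}$$

The formula has a simple interpretation. Lifting $m$ tokens above the rest forces a fraction $2m/d$ of the vocabulary far below them, where it holds almost no mass. All other tokens can be kept just under the $m$'th token. The known threshold $d=2m$ appears as the pole of (1). At GPT-2's dimension of 768, an OPM can select any 383 top tokens [4]. With a large vocabulary, however, it can guarantee their probabilities to within 10% only for $m\le34$.

We then consider exact probabilities. Suppose that the top-$m$ probabilities leave a fixed mass for the tail, and can be completed to a distribution on a fraction $\sigma$ of the vocabulary. The dimension needed is $\lceil 2m/(1-\sigma)\rceil$, whatever that mass is.

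Finally, we show that the lower bound does not depend on enormous vocabularies. Formula (1) becomes accurate whenever $N/d$ is large, and for $d\ge3m$ the best relative error has order $m/d$ already when $N\ge18(d+1)$.

The main contribution of this paper is thus an exact trade-off between the embedding dimension, the number of top tokens, and the accuracy of their probabilities.

## 2 Prior Work

[23] identified the softmax bottleneck, and [5, 10, 13] studied the distributions and rankings that it excludes. [7] connects it to truncation sampling. [19] studies the best worst-case approximation of entire distributions by exponential families, in KL divergence.

The closest work is [4]. It shows that a random OPM can specify top-$m$ probabilities that sum to nearly 1. Using sign rank [1], it also shows that the least dimension for selecting every set of $m$ tokens is between $2m$ and $2m+2$. The value $2m$ comes from neighborly polytopes [9]. It appears in [16] for hypergraph embeddings, in [22] for retrieval, and in [24] for distributions supported on $m$ tokens. [3] studies retrieval with a margin. These selection results place no lower bound on the scores of the unselected items. [12] does account for the tail when $m=1$, showing that $d=2$ suffices to match the top probability. We show that the situation changes at $m=2$, and we know of no earlier determination of the optimal error for any $m\ge2$.

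Our construction uses the positivity of binomial determinants [11, 20], the doubled roots familiar from cyclic polytopes [9], and the parking scheme of [15]. Our lower bounds use maximum-volume bases as in [2], Radon's partition argument, Forster's normalization [8], and the sampling argument of [6].

## 3 Preliminaries

An OPM is an $N\times d$ matrix $A$ with rows $\mathbf a_j$. An embedding $\mathbf x$ produces the distribution $\mathbf q=\operatorname{softmax}(A\mathbf x)$. Softmax ignores constant shifts, so we work with the space of shifted logits

$$V=\{A\mathbf x+c\mathbf 1:\mathbf x\in\mathbb R^d,\ c\in\mathbb R\}.$$

Let $\mathbf p$ be a target distribution with positive entries, and let $S$ be a set of $m<N$ most likely tokens. We call $(p_i)_{i\in S}$ a *head*. Its smallest probability, *tail mass* and *spread* are

$$p_{\min}=\min_{i\in S}p_i,\qquad \tau=1-\sum_{i\in S}p_i,\qquad \sigma=\frac{m+\tau/p_{\min}}{N}.$$

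Any distribution with this head has at least $\sigma N$ tokens in its support. Positive numbers $(p_i)_{i\in S}$ form a head exactly when $\tau>0$ and $\sigma\le1$.

We say that $A$ *reproduces the head with distortion* $\Gamma\ge1$ if some embedding makes $S$ a set of $m$ most likely tokens of $\mathbf q$, with

$$p_i/\Gamma\le q_i\le\Gamma p_i\qquad(i\in S).$$

It reproduces the head *exactly* if $\Gamma=1$. In that case nucleus sampling from $\mathbf p$ and from $\mathbf q$ agree at every threshold up to $1-\tau$, apart from ties. We let $\Gamma^*(N,d,m)$ be the infimum of the $\Gamma$ for which a single $N\times d$ matrix reproduces every head with distortion $\Gamma$.

## 4 Circulant Matrices

In this section we construct the optimal OPM. Section 4.1 shows that it can set the top-$m$ logits while keeping most other logits just below them. Section 4.2 converts this into a statement about probabilities.

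Place the tokens and the columns on a circle of circumference $L=2dN$, with token $j$ at position $2dj$ and column $n$ at position $2Nn$. For a small $\delta>0$, set

$$A_{jn}=\frac{\delta^{u}}{u!},\qquad u=(2Nn-2dj)\bmod L\in\{0,\dots,L-1\}. \tag{2}$$

This is a submatrix of a circulant matrix. We will use the following fact [11, 20].

**Binomial determinants.** For integers $0\le\xi_1<\dots<\xi_r$ and $0\le s_1<\dots<s_r$, the determinant of $\big[\binom{s_n}{\xi_l}\big]_{l,n}$ is nonnegative. It is positive if $\xi_l\le s_l$ for all $l$.

Let $\varphi(u)=1/u!$ for $u\ge0$ and $\varphi(u)=0$ for $u<0$. Since $\varphi(s-\xi)=\binom s\xi\,\xi!/s!$, the same fact holds for $[\varphi(s_n-\xi_l)]_{l,n}$.

### 4.1 Specifying the top-$m$ logits with a flat tail

Each top token will claim the next two unclaimed columns along the circle. Only the tokens that it passes on the way are pushed down. As $2m$ of the $d$ columns are claimed, these tokens form at most a fraction $2m/d$ of the vocabulary.

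**Proposition 1.** *Let $d>2m$. To each set $S$ of $m$ tokens we can associate a set $T$ of more than $N-m-2mN/d$ other tokens, with the following property. Given $H>0$ and $0<\theta<1$, for all sufficiently small $\delta$ and every $\mathbf h\in[0,H]^S$, the matrix (2) has a vector $\mathbf y\in V$ with*

$$y_i=h_i\ \ (i\in S),\qquad y_j<0\ \ (j\notin S),\qquad y_j>-2\theta\ \ (j\in T).$$

*Proof.* We first assign an arc of the circle to each $i\in S$. Measure positions forward from token $i$, so that they are even integers in $[0,L)$. Let $0=t_1<\dots<t_m$ be the positions of $S$, and let $s_1<\dots<s_d$ be those of the columns. Note that $s_n<2Nn$.

Let $k$ be the least positive integer such that $[0,s_{2k}]$ contains at most $k$ tokens of $S$. It exists and is at most $m$. Call this arc $I_i$. By minimality, $t_l\le s_{2l-2}$ for $2\le l\le k$. Hence $I_i$ contains exactly $k$ tokens of $S$, and

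$$t_l\le s_{2l-1}<s_{2l}\qquad(1\le l\le k). \tag{3}$$

Next we bound the union of the arcs. For $2\le l\le k$, the arc $[t_l,s_{2k}]$ contains $k-l+1$ tokens of $S$ and, by (3), at least $2(k-l+1)$ columns. So it contains the arc assigned to the token at $t_l$. When two arcs meet, one contains the starting point of the other. The arcs are therefore nested or disjoint, and the maximal ones partition $S$.

An arc with $k$ tokens of $S$ has length $s_{2k}<4kN$, so it contains fewer than $2kN/d$ tokens besides its first. Summing over the maximal arcs, fewer than $2mN/d$ tokens outside $S$ are covered. Let $T$ be the set of uncovered tokens.

We now build an embedding that raises token $i$ alone. In the coordinates above, define

$$g(t)=\det[\varphi(s_n-\xi_l)]_{l,n\le2k},\qquad(\xi_1,\dots,\xi_{2k})=(t,\,1,\,t_2,\,t_2+1,\dots,t_k,\,t_k+1).$$

This function has four properties.

- $g(0)>0$, by (3) and the fact on binomial determinants.
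- $g(t_l)=0$ for $2\le l\le k$, because two rows coincide.
- $g(t)=0$ for $t>s_{2k}$, because the first row vanishes.
- $g(t)\le0$ for every other even $t>0$, because sorting the $\xi_l$ moves the first row past an odd number of rows.

Expanding along the first row gives $g(t)/g(0)=\sum_{n\le2k}c_n\varphi(s_n-t)$, with $c_n$ independent of $\delta$. Let $\mathbf x^{(i)}$ have entry $c_n\delta^{-s_n}$ for the column at $s_n$, $n\le2k$, and zeros elsewhere. By (2), the logit of the token at position $t$ is

$$\delta^{-t}\,\frac{g(t)}{g(0)}+\delta^{L-t}\sum_{n\le 2k,\ s_n<t}\frac{c_n}{(L+s_n-t)!}.$$

Write these two terms as $A\mathbf x^{(i)}=\mathbf v^{(i)}+\mathbf e^{(i)}$. The vector $\mathbf v^{(i)}$ equals 1 at $i$, vanishes on $T$ and on $S\setminus\{i\}$, and is nonpositive elsewhere. Since $t<L$, we have $\|\mathbf e^{(i)}\|_\infty\le C\delta$, where $C$ depends only on $N,d,m$.

Finally, we combine these embeddings. Take $\delta$ so small that $2(H+1)mC\delta<\theta$. Restricted to $S$, the vectors $A\mathbf x^{(i)}$ form a matrix $I+E$ with $\|E\|_{\infty\to\infty}<1/2$. Let $\boldsymbol\lambda=(I+E)^{-1}(\mathbf h+\theta\mathbf 1)$, so that $\|\boldsymbol\lambda\|_\infty\le2(H+1)$. Then

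$$A\sum_i\lambda_i\mathbf x^{(i)}=\sum_i\lambda_i\mathbf v^{(i)}+\mathbf e,\qquad\|\mathbf e\|_\infty<\theta.$$

On $S$ this equals $h_i+\theta=\lambda_i+e_i$, so every $\lambda_i$ is positive. It is therefore less than $\theta$ outside $S$, and it exceeds $-\theta$ on $T$. Subtracting $\theta\mathbf 1$ gives $\mathbf y$. $\square$

### 4.2 Specifying the top-$m$ probabilities

A flat tail can hold a large mass, and we can always lower it to hold less. This lets us set the total probability of the top tokens as well as their ratios.

**Proposition 2.** *Let $d>2m$, $\kappa=1-2m/d$ and $\tau_0>0$. For all sufficiently small $\delta$, the matrix (2) reproduces every head with distortion $1/\kappa$. It exactly reproduces every head with $\tau\ge\tau_0$ and $\sigma\le\kappa$.*

In particular:

**Corollary 1.** *For $d>2m$ and every $N$, $\ \Gamma^*(N,d,m)\le d/(d-2m)$.*

*Proof.* We may assume that $\tau_0\le1-\kappa$. Choose $\theta$ so that $|T|e^{-2\theta}>\kappa N-m$ for each of the finitely many sets $T$ in Proposition 1, and take $H=\log(N/\tau_0)$.

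Given a head, let $h_i=\log(p_i/p_{\min})$. Suppose that $\mathbf y\in V$ equals $\mathbf h$ on $S$ and is negative elsewhere. Then $S$ is the top-$m$ set of $\operatorname{softmax}(\mathbf y)$, and

$$q_i=\gamma p_i\ \ (i\in S),\qquad\frac1\gamma=1-\tau+p_{\min}W,\qquad W=\sum_{j\notin S}e^{y_j}. \tag{4}$$

Proposition 1 with $\mathbf h=0$ gives a vector in $V$ that vanishes on $S$ and is negative elsewhere. Adding positive multiples of it to $\mathbf y$ decreases $W$ continuously to 0.

Suppose first that $\tau\ge\tau_0$. Then $p_{\min}\ge\tau_0/N$, so $\mathbf h\in[0,H]^S$. Proposition 1 provides $\mathbf y$ with $W=W_0>\kappa N-m$. If $\tau/p_{\min}\le W_0$, we lower $W$ to $\tau/p_{\min}$ and obtain $\gamma=1$. This covers all heads with $\sigma\le\kappa$. Otherwise we keep $W_0$. With $a=(1-\tau)/p_{\min}\ge m$,

$$1>\frac1\gamma=\frac{a+W_0}{a+\tau/p_{\min}}\ge\frac{m+W_0}{m+\tau/p_{\min}}>\frac\kappa\sigma\ge\kappa.$$

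Suppose now that $\tau<\tau_0$. We apply Proposition 1 to a small positive multiple of $\mathbf h$ and scale the result back up. After lowering $W$ until $p_{\min}W\le\tau$, (4) gives $1\ge1/\gamma\ge1-\tau\ge\kappa$. $\square$

The embeddings in this proof always select the correct tokens and give them exactly the correct ratios. The only error is a common inflation of their probabilities.

## 5 Minimal embedding dimension

We now show that no OPM, however it is trained, improves on this construction. From here on, $m\ge2$.

**Problem statement:** What is the least $d$ such that, for every $N$, some $N\times d$ matrix reproduces all heads with distortion $1+\epsilon$? What is the least $d$ for exact reproduction of all heads with a given tail mass and bounded spread?

We reduce both questions to a geometric property. Call $A$ *$(\kappa,H)$-flat* if, for every set $S$ of $m$ tokens and every nonempty $P\subsetneq S$, there is a $\mathbf y\in V$ such that

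- $y_j\ge H$ on $P$ and $y_j\le1$ outside $P$;
- $y_j\ge-1$ on $S$;
- $|y_j|\le1$ for at least $\kappa N$ tokens.

**Proposition 3.** *Let $0<\eta<1$ and $H>0$.*

*(a) Suppose that $A$ reproduces every head with distortion $\Gamma\le1/\eta$. If $N/m$ exceeds a constant depending only on $\eta,H$, then $A$ is $(1/\Gamma-\eta,H)$-flat.*

*(b) Suppose that $A$ exactly reproduces every head with tail mass $\tau\in(0,1)$ and spread $\sigma\in(0,1)$. If $N/m$ exceeds a constant depending only on $\eta,H,\tau,\sigma$, then $A$ is $(\sigma-\eta,H)$-flat.*

*Proof.* Let $\Lambda=\log(2/\eta)$, and let $\Gamma=1$ in case (b). We use a head that equals $p_{\min}$ on $S\setminus P$ and is at least $e^{\Lambda(H+1)}p_{\min}$ on $P$. Let $\mathbf q$ reproduce it, and set $y_j=\Lambda^{-1}\log(q_j/p_{\min})$. Then $\mathbf y\in V$.

Since $S\setminus P$ is nonempty, $q_j\le\Gamma p_{\min}$ for all $j\notin P$. As $\log\Gamma\le\Lambda$, the first two conditions of flatness hold. Let $fN$ be the number of tokens outside $S$ with $y_j\ge-1$. Then

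$$1-\Gamma(1-\tau)\le\sum_{j\notin S}q_j\le Np_{\min}\,(f\Gamma+\eta/2). \tag{5}$$

For (a), take $p_{\min}=1/N$ and $p_i=e^{\Lambda(H+1)}/N$ on $P$. For large $N/m$ this is a head with $1-\tau\le\eta/2$, and (5) gives $f\ge1/\Gamma-\eta$.

For (b), take $p_{\min}=\tau/(\sigma N-m)$ and divide the remaining head mass equally among $P$. On $P$ the ratio $p_i/p_{\min}$ is at least $(1-\tau)(\sigma N/m-1)/\tau-1$, which is large enough when $N/m$ is large. Now (5) gives $f\ge\sigma-m/N-\eta/2\ge\sigma-\eta$. $\square$

Our next proposition limits flatness. We choose a basis from the logit vectors themselves. Each basis vector is large on at most a fraction $1-\kappa$ of the tokens, while almost every token needs $2m$ of them to be large.

**Proposition 4.** *If $A$ is $(\kappa,H)$-flat and $H>2m(d+1)$, then*

$$1-\kappa\ge\frac{2m}{d}\left(1-\frac{2^{d+1}m}{N}\right).$$

*Proof.* For each pair $(S,P)$, fix a vector $\mathbf y=A\mathbf x+c\mathbf 1$ as in the definition of flatness. Among these finitely many embeddings $\mathbf x$, choose a basis of their span with maximum volume. Let $\mathbf y^1,\dots,\mathbf y^r$ be the corresponding logit vectors, so that $r\le d$. By Cramer's rule, each of the fixed vectors can be written as

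$$\mathbf y=\sum_{n=1}^r\alpha_n\mathbf y^n+c'\mathbf 1,\qquad|\alpha_n|\le1. \tag{6}$$

For a token $j$, let $B_j=\{n:|y^n_j|>1\}$. Flatness gives $\sum_j|B_j|\le(1-\kappa)dN$.

We claim that a set $B$ with $|B|<2m$ equals $B_j$ for at most $2m$ tokens. Suppose that it does so for a set $X$ of $2m+1$ tokens. Since $|X|>|B|+1$, there are numbers $(\beta_j)_{j\in X}$ with

$$\sum_j\beta_j=0,\qquad\sum_j\beta_jy_j^n=0\ \ (n\in B),\qquad\sum_j|\beta_j|=2.$$

For $n\notin B$ we have $|y^n_j|\le1$ on $X$. So by (6), each of the fixed vectors satisfies $\big|\sum_j\beta_jy_j\big|\le2d$.

After changing the sign of $\boldsymbol\beta$ if necessary, at most $m$ of its entries are positive. They sum to 1, so some $\beta_i\ge1/m$. Let $S$ contain all tokens with positive $\beta_j$, and let $P=\{i\}$. The corresponding $\mathbf y$ is at least $H$ at $i$, at least $-1$ where $\beta_j>0$, and at most 1 where $\beta_j<0$. Thus

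$$\sum_j\beta_jy_j\ge H/m-2>2d.$$

This contradiction proves the claim.

There are at most $2^d$ sets $B$. So all but $2^{d+1}m$ tokens have $|B_j|\ge2m$, and $(1-\kappa)dN\ge2m(N-2^{d+1}m)$. $\square$

Propositions 2–4 answer both of our questions.

**Corollary 2.** *For $m\ge2$,*

$$\lim_{N\to\infty}\Gamma^*(N,d,m)=\begin{cases}\dfrac{d}{d-2m},&d>2m,\\[2mm] \infty,&d\le2m.\end{cases}$$

*The least dimension that achieves distortion $1+\epsilon$ for every $N$ is $\lceil2m(1+1/\epsilon)\rceil$.*

**Corollary 3.** *Let $m\ge2$ and $\tau,\sigma\in(0,1)$. The least dimension in which, for every $N$, some OPM exactly reproduces all heads with tail mass $\tau$ and spread at most $\sigma$ is $\lceil2m/(1-\sigma)\rceil$.*

*Proof.* Proposition 2 gives the upper bounds. If $d(1-1/\Gamma)<2m$, choose $\eta<1/\Gamma$ with $d(1-1/\Gamma+\eta)<2m$. For large $N$, Propositions 3(a) and 4 then rule out distortion $\Gamma$. If $d(1-\sigma)<2m$, Propositions 3(b) and 4 rule out exact reproduction in the same way. $\square$

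These lower bounds do not depend on identifying the top tokens in the presence of near ties. They use only $q_i\ge p_i/\Gamma$ on $S$ and $q_j\le\Gamma\max(p_j,p_{\min})$ for all $j$.

## 6 Smaller vocabularies

The argument in Section 5 needs $N$ to be exponential in $d$. In this section we give two lower bounds that need only $N$ proportional to $d$. Throughout, $D=d+1$ and $k=m-1$.

### 6.1 The sharp bound for large $N/d$

**Proposition 5.** *For every $\eta\in(0,1)$ there are constants $H$ and $K$ such that the following holds. If $2\le m\le d$, $N\ge Kd$, and $A$ is $(\kappa,H)$-flat with $\kappa>0$, then $\kappa\le1-2m/d+\eta$.*

Together with Corollary 1 and Proposition 3(a), this gives:

**Corollary 4.** *As $N/d\to\infty$, the difference $1/\Gamma^*(N,d,m)-(1-2m/d)$ tends to 0, uniformly over $2\le m<d/2$.*

The proof uses three standard results.

**Forster's theorem [8].** Suppose that any $D$ of $N\ge D$ vectors in $\mathbb R^D$ are linearly independent. After an invertible linear map, their normalizations $\mathbf b_j$ satisfy $\sum_j\mathbf b_j\mathbf b_j^T=(N/D)I$.

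**Uniform convergence [21].** For a set system of VC dimension $O(D)$ and any $\zeta>0$, a random sample of size $K_1D$ estimates the measures of all sets to within $\zeta$ with probability at least $3/4$, once $K_1\ge K_1(\zeta)$.

**Small halfspaces [6].** From $n>r$ points in $\mathbb R^r$, open halfspaces cut at most $2^{2r+\ell+1}\binom n{\lfloor r/2\rfloor}$ subsets of size at most $\ell$.

We recall the argument for this explicit form. Perturb the points into general position. Each such subset consists of the positive side of an oriented hyperplane through $r$ points, together with some of those $r$ points. Keep each point with probability $1/2$. With probability at least $2^{-r-\ell}$, the $r$ points are kept and the positive side is discarded, so the hyperplane supports a facet of the sample's convex hull. The upper bound theorem [17] allows at most $2\binom n{\lfloor r/2\rfloor}$ facets.

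*Proof of Proposition 5.* For $d<7/\eta$ the result follows from Proposition 4, so assume that $d\ge7/\eta$. Let $\zeta=\eta/20$. We will choose integers $K_1$ and $K_2$, and then $H$ and $K$, in this order and depending only on $\eta$. The plan is to sort the sets of $k$ tokens into a few types, and show that each type is served approximately by about $(1-\kappa)D$ dimensions.

*Normalization.* Append a 1 to each row of $A$, and call the resulting vectors $\mathbf a_j\in\mathbb R^D$. For each set $P$ of $k$ tokens, flatness supplies an $\mathbf x^P\in\mathbb R^D$. Halve these vectors and perturb the $\mathbf a_j$ slightly into general position. The logits $y^P_j=\mathbf a_j^T\mathbf x^P$ are then at least $H'=(H-1)/2$ on $P$, at most 1 elsewhere, and in $[-1,1]$ for at least $\kappa N$ tokens.

By Forster's theorem we may change coordinates so that $\mathbf a_j=\rho_j\mathbf b_j$, with $\rho_j>0$, unit vectors $\mathbf b_j$, and $\sum_j\mathbf b_j\mathbf b_j^T=(N/D)I$. Let $X$ consist of the $n=K_2D$ tokens with the smallest $\rho_j$. For large $K$ we have $n\le\zeta N$. Rescale so that $\rho_j\le1$ on $X$ and $\rho_j\ge1$ outside $X$.

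*Types.* Draw a list $\Omega$ of $K_1D$ independent uniform tokens, and let $M=K_1^{-1}\sum_{j\in\Omega}\mathbf b_j\mathbf b_j^T$. Then $\mathbb EM=I$ and $\mathbb E\|M-I\|_F^2\le D/K_1$. The sets $\{j\notin X:|\mathbf a_j^T\mathbf x|\le1\}$ have VC dimension $O(D)$. For large $K_1$ we can therefore fix an $\Omega$ that estimates their measures to within $\zeta$ and satisfies $\|M-I\|_F\le\zeta\sqrt D$.

The *type* of a $k$-set $P\subset X$ is the sublist $R$ of those $j\in\Omega$ with $j\notin X$ and $|y_j^P|\le1$. There are at most $2^{K_1D}$ types, and each has $|R|\ge(\kappa-2\zeta)K_1D$.

*A subspace for each type.* Let $M_R=K_1^{-1}\sum_{j\in R}\mathbf b_j\mathbf b_j^T\preceq M$. Let $F$ be spanned by its eigenvectors with eigenvalue below $\zeta$, and let $\Pi$ be the projection onto $F^\perp$. Then

$$(\kappa-2\zeta)D\le\operatorname{tr}M_R\le\zeta D+\operatorname{tr}(\Pi M)\le D-\dim F+2\zeta D,$$

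so $\dim F\le(1-\kappa+4\zeta)D$. If $P$ has type $R$, then $|\mathbf b_j^T\mathbf x^P|\le1$ on $R$. Hence $(\mathbf x^P)^TM_R\mathbf x^P\le D$, which gives $\|\Pi\mathbf x^P\|^2\le D/\zeta$.

Let $A_X$ have rows $\mathbf a_j$, $j\in X$. Since $\|A_X\|_F^2\le K_2D$, at most $\zeta D$ of its squared singular values exceed $K_2/\zeta$. Let $U_R\subset\mathbb R^X$ be spanned by the corresponding left singular vectors and by $A_XF$. Then

$$\dim U_R\le s:=\min\{D,\ (1-\kappa+5\zeta)D\}.$$

For each $P$ of type $R$, some $\mathbf z\in U_R$ satisfies $\|A_X\mathbf x^P-\mathbf z\|^2\le K_2D/\zeta^2$. Choose $H$ so that $H'/2-1\ge\sqrt{K_2/\zeta^3}$. The set $Q=\{j\in X:z_j>H'/2\}$ then differs from $P$ in at most $\zeta D$ tokens. In particular, $|Q|\le2D$.

*Counting.* A basis of $U_R$ represents $X$ as $n$ points in dimension at most $s$, from which $Q$ is cut by a halfspace. We count the sets $P$ by choosing $R$, then $Q$, and then the difference between $P$ and $Q$. For $0<t\le D$ we have $\sum_{i\le t}\binom ni\le(en/t)^t\le e^DK_2^t$. Therefore

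$$K_2^k\le\binom nk\le2^{K_1D}\cdot2^{4D+1}e^DK_2^{s/2}\cdot e^DK_2^{\zeta D}\le2^{(K_1+8)D}K_2^{s/2+\zeta D}.$$

Taking $K_2\ge2^{(K_1+8)/\zeta}$ gives $k\le s/2+2\zeta D$, and so $2(m-1)\le(1-\kappa+9\zeta)(d+1)$. Since $d\ge7/\eta$, this implies $2m\le(1-\kappa+\eta)d$. $\square$

### 6.2 An explicit bound

The constant $K$ above is very large, and the additive error in Corollary 4 hides the behavior for $m\ll d$. The following bound has neither drawback, though it loses a constant factor. It rests on the observation that accurate logit vectors can be added with little interference.

**Proposition 6.** *If $2\le m\le d$ and $N\ge18(d+1)$, then*

$$\Gamma^*(N,d,m)\ge1+\frac{m-1}{108(d+1)}.$$

*Proof.* Suppose that $A$ achieves distortion $\Gamma\le1+k/(108D)$. For a set $P$ of $k$ tokens, consider the target with weight 8 on $P$ and weight 1 elsewhere. Take $S$ to be $P$ and any one other token, so that $p_{\min}=1/(N+7k)$. Let $\mathbf q$ reproduce this head, and set $z^P_j=\log\big(q_j/(\Gamma p_{\min})\big)$.

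Then $\mathbf z^P\in V$. It is at least $\log(8/\Gamma^2)\ge\log2$ on $P$ and is nonpositive elsewhere. Since $\sum_{j\notin P}q_j\ge1-8k\Gamma p_{\min}$,

$$\frac1{N-k}\sum_{j\notin P}\big(1-e^{z^P_j}\big)\le\frac{N+7k}{N-k}\Big(1-\frac1\Gamma\Big)\le\frac32(\Gamma-1). \tag{7}$$

Let $G=\lceil8D/k\rceil$ and $\ell=Gk$, so that $8D\le\ell\le9D$. Choose $2\ell$ distinct tokens at random and arrange them in $G$ groups of $k$ pairs. Select one token from each pair with a fair coin. Let $P_g$ be the tokens selected in group $g$, and let $\mathbf Z=\sum_g\mathbf z^{P_g}\in V$.

Every unselected token has $Z_j\le0$. If a token $i\in P_g$ has $Z_i\le0$, then $\prod_{g'\ne g}\exp(z_i^{P_{g'}})\le1/2$, and hence

$$\sum_{g'\ne g}\big(1-\exp(z_i^{P_{g'}})\big)\ge1/2.$$

Given $P_{g'}$, the token $i$ is uniform outside $P_{g'}$. By (7) and Markov's inequality, this event has probability at most $3G(\Gamma-1)\le1/4$.

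We can therefore fix the pairs so that, on average over the coins, at most $\ell/4$ pairs contain no token with $Z_j>0$. The set of positive tokens reveals the coins of all other pairs, so its entropy is at least $3\ell/4\ge6D$ bits. But $\dim V\le D$, so by Sauer's lemma [18] this set takes at most $(2e\ell/D)^D\le(18e)^D<2^{6D}$ values. This is a contradiction. $\square$

With Corollary 1, this shows that $\Gamma^*-1=\Theta(m/d)$ whenever $m\ge2$, $d\ge3m$ and $N\ge18(d+1)$. The last condition holds for GPT-2, where $N=50{,}257$ and $d=768$.

## 7 Values for common models

The table evaluates our formula at the dimensions of several models considered in [4]. The last two columns give the largest $m$ for which Corollary 1 guarantees the stated distortion. These guarantees hold at every vocabulary size and are optimal as $N\to\infty$.

| Model | $d$ | Selecting tokens only [4] | Distortion 2 | Distortion 1.1 |
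|---|---|---|---|---|
| GPT-2 | 768 | 383 | 192 | 34 |
| TinyLlama | 2048 | 1023 | 512 | 93 |
| Llama2-7B | 4096 | 2047 | 1024 | 186 |
| GPT3-175B | 12288 | 6143 | 3072 | 558 |

The worst case comes from heads with spread near 1, and heads with small spread are much cheaper. Consider GPT-2's vocabulary with $m=200$, tail mass $0.1$ and $p_{\min}\ge10^{-4}$, so that $\sigma N\le1200$. Using the earlier results, one would specify enough extra tokens to hold the tail, which takes about 2400 dimensions. Proposition 2 reproduces all such heads exactly with 410.

Two qualifications apply. Like the sign-rank bound of [4], our construction concerns expressiveness in exact arithmetic. Its embeddings have an enormous dynamic range, and we do not claim that training would find it. Also, at the vocabulary sizes of current models we have not proved that the constant in (1) is optimal.

## 8 Conclusions

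The softmax bottleneck does limit the probabilities of the most likely tokens once the other tokens carry mass. Selecting $m$ tokens takes $2m$ dimensions, and guaranteeing their probabilities to relative error $\epsilon$ takes $2m/\epsilon$ more. The limit is nonetheless mild, since it does not grow with the vocabulary and disappears for heads with fixed tail mass and spread at most $1-2m/d$. It remains open how closely (1) can be approached with embeddings of bounded precision.

## References

[1] N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. COLT, 2016.

[2] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.

[3] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[4] R. Basri, D. W. Jacobs. The softmax bottleneck does not limit the probabilities of the most likely tokens. ICLR, 2026.

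[5] H.-S. Chang, A. McCallum. Softmax bottleneck makes language models unable to represent multi-mode word distributions. ACL, 2022.

[6] K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.

[7] M. Finlayson, J. Hewitt, A. Koller, S. Swayamdipta, A. Sabharwal. Closing the curious case of neural text degeneration. ICLR, 2024.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.* 65, 2002.

[9] D. Gale. Neighborly and cyclic polytopes. *Proc. Sympos. Pure Math.* 7, 1963.

[10] O. Ganea, S. Gelly, G. Bécigneul, A. Severyn. Breaking the softmax bottleneck via learnable monotonic pointwise non-linearities. ICML, 2019.

[11] I. Gessel, G. Viennot. Binomial determinants, paths, and hook length formulae. *Adv. Math.* 58, 1985.

[12] N. Godey, Y. Artzi. Lost in backpropagation: The LM head is a gradient bottleneck. arXiv:2603.10145, 2026.

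[13] A. Grivas, N. Bogoychev, A. Lopez. Low-rank softmax can have unargmaxable classes in theory but rarely in practice. ACL, 2022.

[14] A. Holtzman, J. Buys, L. Du, M. Forbes, Y. Choi. The curious case of neural text degeneration. ICLR, 2020.

[15] A. Konheim, B. Weiss. An occupancy discipline and applications. *SIAM J. Appl. Math.* 14, 1966.

[16] L. Martínez-Sandoval, A. Padrol. The convex dimension of hypergraphs and the hypersimplicial Van Kampen–Flores theorem. *J. Combin. Theory B* 149, 2021.

[17] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika* 17, 1970.

[18] N. Sauer. On the density of families of sets. *J. Combin. Theory A* 13, 1972.

[19] J. Rauh. Optimally approximating exponential families. *Kybernetika* 49, 2013.

[20] P. C. Tonne. A regular determinant of binomial coefficients. *Proc. Amer. Math. Soc.* 41, 1973.

[21] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

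[22] Z. Wang, H. Yin, L. Liu, H. Tong, Y. Song, G. Wong, S. See. $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844, 2026.

[23] Z. Yang, Z. Dai, R. Salakhutdinov, W. Cohen. Breaking the softmax bottleneck: A high-rank RNN language model. ICLR, 2018.

[24] N. Zucchet, H. D. Lee, S. Linderman. Language models suffer from a curse of ambiguity. arXiv:2608.15448, 2026.
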